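\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\CC}{\mathscr{C}_{\alpha,\beta,E}}
\DeclareMathOperator{\Var}{Var}

\title{\bf A Short Convergence Proof for the Two Dimensional Backward Heat Problem With Statistical Discrete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of the initial temperature $\theta=u(\cdot,\cdot,0)$ in the Dirichlet problem
\[
u_t-a(t)(u_{xx}+u_{yy})=f \ \text{ in } (0,\pi)^2\times(0,T),\qquad u(\cdot,\cdot,T)=h,
\]
when $f$ and $h$ are observed with random noise on an $n\times m$ grid. Minh, Khanh, Tuan and Trong stated that their truncated trigonometric estimator has mean squared error $O\big((\log n)^{-\alpha}+(\log m)^{-\beta}\big)$, where $\alpha,\beta$ are smoothness indices. We give a short, self-contained proof by viewing each coefficient of the estimator as a noisy Riemann sum of a single function. The original statement needs two corrections: it omits a condition on $\theta$ that its proof uses, and it fails on very elongated grids. We show that, for continuous $a$, our proof covers every family of grids on which the bound is true.
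\end{abstract}

\section{Introduction}

The backward heat problem asks for an earlier temperature given a later one. Reversing the heat flow amplifies high frequencies exponentially, so the problem must be regularized. When the data are noisy point values, the error made by sampling is amplified together with the noise.

Here is the precise setting. Let $\Omega=(0,\pi)^2$ and $T>0$, and let $a$ be a known measurable function with $0<a_1\le a(t)\le a_2$. Write $A(t)=\int_0^t a(\tau)\dd\tau$. We seek $\theta=u(\cdot,\cdot,0)$, where
\begin{equation}\label{pde}
\left\{\begin{array}{ll}
u_t-a(t)(u_{xx}+u_{yy})=f & \text{in }\Omega\times(0,T),\\
u=0 & \text{on }\partial\Omega\times[0,T],\\
u(\cdot,\cdot,T)=h & \text{on }\overline\Omega .
\end{array}\right.
\end{equation}
At the points $(x_i,y_j)=\big(\frac{\pi(2i-1)}{2n},\frac{\pi(2j-1)}{2m}\big)$, $1\le i\le n$, $1\le j\le m$, one observes
\begin{equation}\label{data}
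g_{ij}(t)=f(x_i,y_j,t)+\vartheta\xi_{ij}(t),\qquad d_{ij}=h(x_i,y_j)+\sigma_{ij}\epsilon_{ij}.
\end{equation}
The Brownian motions $\xi_{ij}$ and the standard normal variables $\epsilon_{ij}$ are all independent, $\vartheta$ is a constant, and $0\le\sigma_{ij}\le V_{\max}$.

Spectral truncation is a standard method for such problems. See Nam, Trong and Tuan \cite{NTT} for deterministic errors, and Mair and Ruymgaart \cite{MR} and Cavalier \cite{Cav} for random ones. Bissantz and Holzmann \cite{BH} treated discrete data for the homogeneous equation in one dimension. The model \eqref{pde}--\eqref{data} and the estimator $\hat\theta$ studied below are due to Minh, Khanh, Tuan and Trong \cite{MKTT}. Their main result, Theorem 4.6, asserts that
\begin{equation}\label{rate}
\EE\|\hat\theta-\theta\|^2\le C_0\,\rho_{n,m},\qquad
\rho_{n,m}:=\Big(\frac{\omega_1\log n}{4A(T)}\Big)^{-\alpha}+\Big(\frac{\omega_2\log m}{4A(T)}\Big)^{-\beta},
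\end{equation}
with $C_0$ independent of $n,m$. The hypotheses are recalled in Section 3. Their argument uses eight lemmas. It expands the sampling errors of $h$ and of $f$ into three series each, estimates these separately, and sums over frequencies by comparison with $\int e^{ku^2}\dd u$. The same sampling scheme was later used for nonlinear equations by Kirane, Nane and Tuan \cite{KNT}. For fractional equations, Tuan, Baleanu, Thach, O'Regan and Can \cite[Lemma 4.1]{TBTOC} again use the expansion into three series.

In the present paper we combine $h$ and $f$ \emph{before} discretizing. Each coefficient of $\hat\theta$ then comes from an ordinary regression for one function $w$, and its bias is the error of one Riemann sum. When $n$ and $m$ are comparable, the mean value theorem bounds this error well enough, and no lemma is needed. One short lemma handles general grids. The bias--variance decomposition and the discrete orthogonality behind that lemma are classical (see \cite{Eub} and \cite[Section 1.7]{Tsy}), and both are also used in \cite{MKTT}.

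Read literally, Theorem 4.6 of \cite{MKTT} is false, for two reasons.
\begin{enumerate}
\item It omits the assumption that $\theta$ lies in the Sobolev class $\CC$. This assumption appears in Lemma 4.1 of \cite{MKTT} and is used in the proof of the theorem.
\item It puts no relation between $n$ and $m$. On very elongated grids the mean squared error can be unbounded, even when $\theta=0$.
\end{enumerate}
We keep the estimator, the cut-offs, the rate and the whole range of parameters. We restore the assumption on $\theta$ and prove \eqref{rate} under a condition on the grids that is also necessary when $a$ is continuous. The condition always holds for comparable $n$ and $m$.

Section 2 contains the lemma and Section 3 the convergence theorem. Section 4, which the proof does not use, shows that the two corrections cannot be avoided.

\section{Discretization of Fourier coefficients}

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(\Omega)$. With $\phi_p(x)=\sqrt{2/\pi}\,\sin px$, the functions $\phi_{p,q}(x,y)=\phi_p(x)\phi_q(y)$, $p,q\ge1$, form an orthonormal basis. We denote a Fourier coefficient and, for continuous $w$, its Riemann sum by
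\[
w_{p,q}=\langle w,\phi_{p,q}\rangle,\qquad
[w]_{p,q}=\frac{\pi^2}{nm}\sum_{i=1}^n\sum_{j=1}^m w(x_i,y_j)\phi_{p,q}(x_i,y_j).
\]
For an array $Y=(Y_{ij})$, we define $[Y]_{p,q}$ in the same way, with $Y_{ij}$ in place of $w(x_i,y_j)$. As usual, $\zeta(\alpha)=\sum_{k\ge1}k^{-\alpha}$.

\begin{lemma}\label{quad}
Let $\alpha,\beta>1$, $1\le p<n$ and $1\le q<m$. Suppose that $w\in C(\overline\Omega)$ and that $|w_{r,s}|\le Wr^{-\alpha}s^{-\beta}$ whenever $r^2+s^2\ge p^2+q^2$. Then
\[
\big|[w]_{p,q}-w_{p,q}\big|\le 2\zeta(\alpha)\zeta(\beta)\,W\big(n^{-\alpha}q^{-\beta}+p^{-\alpha}m^{-\beta}\big).
\]
\end{lemma}

\begin{proof}
For an integer $k$, telescoping gives $2\sin\frac{k\pi}{2n}\sum_i\cos kx_i=\sin k\pi=0$. So $\frac1n\sum_i\cos kx_i$ vanishes unless $2n\mid k$, in which case it equals $(-1)^{k/2n}$. Since $0<p<n$, it follows that
\[
\frac\pi n\sum_i\phi_r(x_i)\phi_p(x_i)=\frac1n\sum_i\big(\cos(r-p)x_i-\cos(r+p)x_i\big)
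\]
equals $1$ for $r=p$, equals $\pm1$ for $r=2n-p,\ 2n+p,\ 4n-p,\ 4n+p,\dots$, and is $0$ for all other $r\ge1$. The $k$th number in this list exceeds $kn$. The same holds in the variable $y$.

The sine series of $w$ converges absolutely and uniformly to $w$. Inserting it in $[w]_{p,q}$ gives
\[
\big|[w]_{p,q}-w_{p,q}\big|\le W\Big(\big(p^{-\alpha}+\zeta(\alpha)n^{-\alpha}\big)\big(q^{-\beta}+\zeta(\beta)m^{-\beta}\big)-p^{-\alpha}q^{-\beta}\Big).
\]
Expand the product and use $m^{-\beta}\le q^{-\beta}$.
\end{proof}

\section{The estimator and its convergence}

Fix $E>0$, $\alpha,\beta>1$ and $0<\omega_1,\omega_2<2$, and let
\[
\CC=\Big\{v\in L^2(\Omega):\ \sum_{p,q\ge1}p^{2\alpha}q^{2\beta}v_{p,q}^2\le E^2\Big\}.
\]
The hypotheses of \cite[Theorem 4.6]{MKTT} are the following.
\begin{itemize}
\item[(H)] $h\in C^1(\overline\Omega)$, $f\in C([0,T];C^1(\overline\Omega))$, $f(\cdot,\cdot,t)\in\CC$ for every $t$, and \eqref{pde} has a solution $u\in C^1([0,T];L^2(\Omega))\cap C([0,T];H^2(\Omega))$.
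\end{itemize}
Testing \eqref{pde} against $\phi_{r,s}$ gives $u_{r,s}'+a(t)\nu u_{r,s}=f_{r,s}$ with $\nu=r^2+s^2$, and therefore
\begin{equation}\label{duhamel}
\theta_{r,s}=e^{A(T)\nu}h_{r,s}-\int_0^Te^{A(t)\nu}f_{r,s}(t)\dd t .
\end{equation}
The estimator of \cite{MKTT} is the truncated empirical version of this formula,
\[
\hat\theta=\sum_{p=1}^N\sum_{q=1}^M\hat\theta_{p,q}\phi_{p,q},\qquad
\hat\theta_{p,q}=e^{A(T)(p^2+q^2)}[d]_{p,q}-\int_0^Te^{A(t)(p^2+q^2)}[g(t)]_{p,q}\dd t,
\]
with the cut-offs
\[
N=\Big\lfloor\Big(\frac{\omega_1\log n}{4A(T)}\Big)^{1/2}\Big\rfloor,\qquad
M=\Big\lfloor\Big(\frac{\omega_2\log m}{4A(T)}\Big)^{1/2}\Big\rfloor .
\]
A \emph{grid} will mean a pair of integers $n,m\ge2$ with $N<n$ and $M<m$. These two inequalities are also required in \cite{MKTT}, and they hold once $n$ and $m$ are large. Put
\[
b_{p,q}=\frac{e^{A(T)(p^2+q^2)}}{p^2+q^2}\big(n^{-\alpha}q^{-\beta}+p^{-\alpha}m^{-\beta}\big),\qquad
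B_{n,m}=\sum_{p=1}^N\sum_{q=1}^Mb_{p,q}^2,\qquad
R_{n,m}=\sum_{p>N\text{ or }q>M}\theta_{p,q}^2 .
\]
We call a family of grids \emph{balanced} if $B_{n,m}/\rho_{n,m}$ is bounded on it. The letter $C$ denotes positive constants that depend neither on the grid nor on the frequencies.

\begin{theorem}\label{main}
Assume \textup{(H)}. On every grid,
\begin{equation}\label{general}
R_{n,m}\le\EE\|\hat\theta-\theta\|^2\le R_{n,m}+C(\rho_{n,m}+B_{n,m}).
\end{equation}
If $\theta\in\CC$, then on every balanced family of grids
\[
\EE\|\hat\theta-\theta\|^2\le C_0\left(\Big(\frac{\omega_1\log n}{4A(T)}\Big)^{-\alpha}+\Big(\frac{\omega_2\log m}{4A(T)}\Big)^{-\beta}\right),
\]
with $C_0$ independent of $n,m$. For each $K\ge1$, the grids with
\begin{equation}\label{simple}
m\le Kn^{2\alpha-1}\quad\text{and}\quad n\le Km^{2\beta-1}
\end{equation}
form a balanced family, which contains all grids with $1/K\le m/n\le K$.
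\end{theorem}

\begin{proof}
\emph{Reduction to one regression.} Fix $p\le N$ and $q\le M$, write $\mu=p^2+q^2$, and set
\[
w=e^{A(T)\mu}h-\int_0^Te^{A(t)\mu}f(\cdot,\cdot,t)\dd t,\qquad
Y_{ij}=e^{A(T)\mu}d_{ij}-\int_0^Te^{A(t)\mu}g_{ij}(t)\dd t .
\]
The $Y_{ij}$ are independent, with means $w(x_i,y_j)$. By the definition of $\hat\theta_{p,q}$ and by \eqref{duhamel},
\[
\hat\theta_{p,q}=[Y]_{p,q},\qquad \EE\hat\theta_{p,q}=[w]_{p,q},\qquad \theta_{p,q}=w_{p,q}.
\]

\emph{Variance.} The Cauchy--Schwarz inequality and $\EE\xi_{ij}(t)^2=t$ give $\Var Y_{ij}\le(V_{\max}^2+\vartheta^2T^3)e^{2A(T)\mu}$. Since $|\phi_{p,q}|\le1$, independence yields
\begin{equation}\label{var}
\Var\hat\theta_{p,q}\le C\,\frac{e^{2A(T)\mu}}{nm}.
\end{equation}

\emph{Bias.} Let $\nu=r^2+s^2$. Eliminating $h_{r,s}$ by \eqref{duhamel}, we find
\begin{equation}\label{wrs}
w_{r,s}=e^{-A(T)(\nu-\mu)}\theta_{r,s}-\int_0^Te^{A(t)\mu}\Big(1-e^{-(A(T)-A(t))(\nu-\mu)}\Big)f_{r,s}(t)\dd t .
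\end{equation}
For $\nu\ge\mu$, the factor in large parentheses lies in $[0,1]$. Also $\int_0^Te^{A(t)\mu}\dd t\le e^{A(T)\mu}/(a_1\mu)$, because $A'\ge a_1$. Hence, for $\nu\ge\mu$,
\[
|w_{r,s}|\le\frac{e^{A(T)\mu}}{\mu}\Big(\nu e^{-A(T)\nu}\|\theta\|+\frac{E}{a_1}r^{-\alpha}s^{-\beta}\Big)\le C\,\frac{e^{A(T)\mu}}{\mu}\,r^{-\alpha}s^{-\beta},
\]
and Lemma \ref{quad} gives
\begin{equation}\label{bias}
|\EE\hat\theta_{p,q}-\theta_{p,q}|\le Cb_{p,q}.
\end{equation}

\emph{Summation.} By Parseval's identity,
\[
\EE\|\hat\theta-\theta\|^2=R_{n,m}+\sum_{p=1}^N\sum_{q=1}^M\Big(\Var\hat\theta_{p,q}+(\EE\hat\theta_{p,q}-\theta_{p,q})^2\Big).
\]
The choice of $N$ and $M$ gives $e^{2A(T)\mu}\le n^{\omega_1/2}m^{\omega_2/2}$. Since $\omega_1,\omega_2<2$ and powers dominate logarithms,
\begin{equation}\label{sum}
\sum_{p=1}^N\sum_{q=1}^M\frac{e^{2A(T)(p^2+q^2)}}{nm}\le Nn^{\omega_1/2-1}\cdot Mm^{\omega_2/2-1}\le C\rho_{n,m}.
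\end{equation}
With \eqref{var} and \eqref{bias}, this proves \eqref{general}. If $\theta\in\CC$, then
\[
R_{n,m}\le E^2\big((N+1)^{-2\alpha}+(M+1)^{-2\beta}\big)\le E^2\rho_{n,m},
\]
and the second assertion follows. Finally, \eqref{simple} says that $n^{-2\alpha}$ and $m^{-2\beta}$ are at most $K/(nm)$. Then $b_{p,q}^2\le Ke^{2A(T)\mu}/(nm)$, and \eqref{sum} gives $B_{n,m}\le CK\rho_{n,m}$.
\end{proof}

\noindent{\bf Remark 1.} If $1/K\le m/n\le K$, neither Lemma \ref{quad} nor \eqref{wrs} is needed to obtain \eqref{rate}. By (H), $|\nabla(w\phi_{p,q})|\le C(p+q)e^{A(T)\mu}$. The mean value theorem on each cell of the grid then gives
\[
\big([w]_{p,q}-w_{p,q}\big)^2\le C(p+q)^2e^{2A(T)\mu}\Big(\frac1n+\frac1m\Big)^2\le C(N+M)^2\,\frac{e^{2A(T)\mu}}{nm}.
\]
This is the variance bound \eqref{var} times a logarithmic factor, which the negative powers of $n$ and $m$ in \eqref{sum} absorb.

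\medskip
\noindent{\bf Remark 2.} The term $B_{n,m}$ is lost in the proof of \cite[Theorem 4.6]{MKTT} when the quantity $I_1$ is defined. There the factor $n^{-2}m^{-2}$, which belongs only to the noise sum, is applied to the two discretization terms as well. In addition, the last step of \cite[Lemma 4.3]{MKTT} tacitly requires $n^{2+\alpha}$ and $m^{2+\beta}$ to be comparable. Such grids satisfy \eqref{simple}, since $\frac{2+\alpha}{2+\beta}<2\alpha-1$ and $\frac{2+\beta}{2+\alpha}<2\beta-1$.

\section{The necessity of the conditions}

On the grid, the source mode $\phi_{2n-N,M}$ coincides with $\phi_{N,M}$, so the estimator amplifies it as if it were that mode. This is why the term $B_{n,m}$ cannot be removed from \eqref{general}.

\begin{theorem}\label{converse}
Let $a$ be continuous on $[0,T]$. Let $\mathcal G$ be a family of grids, and let $(\kappa_{n,m})$ be a bounded family of positive numbers. If $B_{n,m}/\kappa_{n,m}$ is unbounded on $\mathcal G$, then there are fixed $f,h$ satisfying \textup{(H)}, with $\theta=0$, for which $\EE\|\hat\theta-\theta\|^2/\kappa_{n,m}$ is unbounded on $\mathcal G$.

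In particular, \eqref{rate} holds on $\mathcal G$ for all data satisfying \textup{(H)} and $\theta\in\CC$ if and only if $\mathcal G$ is balanced. This is so even if $C_0$ may depend on the data.
\end{theorem}

\begin{proof}
For $p=N-k\ge1$ and $q=M-l\ge1$ with $k,l\ge0$, we have $N/p\le1+k$ and $M/q\le1+l$. Hence
\[
b_{p,q}\le(1+k)^{2+\alpha}(1+l)^{2+\beta}e^{-A(T)(k+l)}\,b_{N,M},
\]
and summing the squares gives $B_{n,m}\le Cb_{N,M}^2$. Put $\mu=N^2+M^2$. After exchanging the roles of $x$ and $y$ if necessary, we obtain a sequence in $\mathcal G$, with $N,M\ge1$, along which
\[
X_{n,m}:=\kappa_{n,m}^{-1/2}\,\frac{e^{A(T)\mu}}{\mu}\,n^{-\alpha}M^{-\beta}\longrightarrow\infty .
\]
Only finitely many grids have $\mu$ below a given bound, so $\mu\to\infty$ as well.

For $c=(c_{r,s})\in\ell^1$, take $\theta=0$ and the time-independent source
\[
f=\sum_{r,s\ge1}c_{r,s}\,r^{-\alpha}s^{-\beta}\phi_{r,s}\in C^1(\overline\Omega).
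\]
The solution of the forward problem has coefficients
\[
u_{r,s}(t)=f_{r,s}\int_0^te^{-(A(t)-A(\tau))(r^2+s^2)}\dd\tau,\qquad |u_{r,s}(t)|\le\frac{|c_{r,s}|}{a_1(r^2+s^2)}.
\]
Thus $u\in C([0,T];C^2(\overline\Omega))$, and $u_t=a\Delta u+f$ is continuous. (This is the only use of the continuity of $a$.) With $h=u(\cdot,\cdot,T)$, condition (H) holds whenever $\|c\|_{\ell^1}\le E$. For each grid,
\[
F_{n,m}(c)=\kappa_{n,m}^{-1/2}\,\EE\hat\theta_{N,M}
\]
is a bounded linear functional on $\ell^1$.

Let $c$ be the unit vector at $(r,s)=(2n-N,M)$. Since $\phi_{r,s}=\phi_{N,M}$ on the grid, $\EE\hat\theta_{N,M}$ is the number $w_{r,s}$ in \eqref{wrs}, with $\nu-\mu=4n(n-N)\ge n$. Substitute $z=A(T)-A(t)$ and keep only the range $1/\mu\le z\le2/\mu$. Once $\mu\ge2/A(T)$, we get
\[
\|F_{n,m}\|\ge\frac{\kappa_{n,m}^{-1/2}\,e^{A(T)\mu}}{a_2(2n)^{\alpha}M^{\beta}}\int_{1/\mu}^{2/\mu}e^{-\mu z}\big(1-e^{-nz}\big)\dd z
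\ge C^{-1}X_{n,m}\min\Big(1,\frac n\mu\Big).
\]
If $n\ge\mu$, the right side is $C^{-1}X_{n,m}$. If $n<\mu$, it is at least $C^{-1}e^{A(T)\mu}\mu^{-2-\alpha-\beta}$, because $\kappa_{n,m}$ is bounded. So $\|F_{n,m}\|\to\infty$ along the sequence.

By the uniform boundedness principle, $F_{n,m}(c)$ is unbounded for some fixed $c$, which we may scale so that $\|c\|_{\ell^1}\le E$. Since $\EE\|\hat\theta-\theta\|^2\ge(\EE\hat\theta_{N,M})^2=\kappa_{n,m}F_{n,m}(c)^2$, the first assertion follows. For the second, take $\kappa_{n,m}=\rho_{n,m}$ and use Theorem \ref{main}.
\end{proof}

\noindent\textit{Example 1 (elongated grids).} Let $a$ be continuous, and let $m=n^{\gamma+o(1)}$ as $n\to\infty$, where $\gamma>0$. From $b_{N,M}^2\le B_{n,m}\le Cb_{N,M}^2$ we get
\[
B_{n,m}=n^{(\omega_1+\gamma\omega_2)/2-2\min(\alpha,\gamma\beta)+o(1)}.
\]
So \eqref{rate} holds for $\theta\in\CC$ if $\omega_1+\gamma\omega_2<4\min(\alpha,\gamma\beta)$. Under the opposite strict inequality, Theorem \ref{converse} with $\kappa_{n,m}=1$ gives data for which the mean squared error is unbounded. This happens, for instance, when $\alpha=\beta=2$, $\omega_1=\omega_2=1$ and $m=n^8$.

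\medskip
\noindent\textit{Example 2 (smoothness of $\theta$).} By \eqref{general}, on a balanced family the bound \eqref{rate} holds exactly when $R_{n,m}=O(\rho_{n,m})$. If $\alpha,\beta\le2$, this follows from (H) alone, since $\theta\in H^2(\Omega)\cap H_0^1(\Omega)$ gives
\[
R_{n,m}\le\|\Delta\theta\|^2\big((N+1)^{-4}+(M+1)^{-4}\big)\le\|\Delta\theta\|^2\rho_{n,m}.
\]
In general (H) is not enough. Take $a=1$, $f=0$, $\alpha=\beta=3$, $n=m$ and $\theta=\sum_{p\ge1}p^{-3}\phi_{p,1}$. Then $\theta\in H^2(\Omega)\cap H^1_0(\Omega)$, so (H) holds. However, $R_{n,n}$ has order $(\log n)^{-5/2}$, while $\rho_{n,n}$ has order $(\log n)^{-3}$.

\section{Conclusion}

Once the final value and the source are combined into one function, each coefficient of the truncated estimator is an ordinary regression estimate. The logarithmic rate of \cite{MKTT} then follows from Parseval's identity and one bound on a Riemann sum. For continuous $a$, this argument reaches every family of grids on which the rate is valid over the Sobolev class.

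\end{document}
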